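# Dynamic Packing–Covering Duality

Claude

*Autonomous unpublished manuscript*

## Abstract

Shao and Tao (2026) determined how many causal experts are needed to cover the worst class of a given sequential dimension. We give a two-sided estimate for each individual class. We define a *dynamic packing number* $M_p(\mathcal F,\varepsilon)$, a discounted count of the leaves of a separating tree. For every class $\mathcal F\subseteq[0,1]^{\mathcal X}$, every finite $p\ge1$, and every $0<\kappa\le1/3$, we prove
$$\tfrac1{10}\,M_p(\mathcal F,A\varepsilon)^{1-\kappa}\le\sup_T N_p^{\mathrm{dyn}}(\mathcal F,\varepsilon,T)\le A\,M_p(\mathcal F,\varepsilon/A)^{1+\kappa},$$
where $A$ depends only on $p$ and $\kappa$.

For binary classes we remove the loss in the exponent. If the packing number at scale $\delta$ is $\delta^{-\rho}$, then the covering number lies between $(c/\delta)^\rho$ and $(C/\delta)^\rho$, with universal constants. Since $\rho$ never exceeds the Littlestone dimension, this contains the binary dynamic Haussler lemma and supplies its converse class by class. It follows that every Littlestone class has an integer dimension $r$ and an integer degree $D$ such that its covering number is $e^{O(r)}D\delta^{-r}$ for small $\delta$. For a projective variety tested against hyperplanes, these are its usual dimension and degree.

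## 1 Introduction

What prevents a function class from being approximated by a few predictors? When the sample is known in advance, the answer is a packing: the covering number at radius $\varepsilon$ lies between the packing numbers at $2\varepsilon$ and $\varepsilon$. This duality holds for every class. It is the starting point of Haussler's lemma [Hau95] and of its real-valued counterparts [MV03, RV06].

In online prediction, the representatives must be produced while the sample is arriving. A *causal expert* at horizon $T$ is a sequence of maps $g_t:\mathcal X^t\to[0,1]$. Following [ST26], let $N_p^{\mathrm{dyn}}(\mathcal F,\varepsilon,T)$ be the least size of a family $\mathcal G$ of causal experts such that
$$\forall x_{1:T}\ \ \forall f\in\mathcal F\ \ \exists g\in\mathcal G:\qquad \frac1T\sum_{t=1}^T|g_t(x_{1:t})-f(x_t)|^p\le\varepsilon^p .$$
We study the horizon-free quantity
$$N_p(\mathcal F,\varepsilon):=\sup_{T\ge1}N_p^{\mathrm{dyn}}(\mathcal F,\varepsilon,T).$$

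Ordinary packings do not explain this quantity. Thresholds on the line have small packings on every sequence, yet no bounded family of causal experts covers them at small accuracy. Rakhlin, Sridharan, and Tewari [RST15] considered two pathwise notions of packing, which bracket the sequential covering number but can be far apart. Block, Dagan, and Rakhlin [BDR21] named the absence of a packing–covering duality as the obstacle to transferring the classical arguments.

Progress has therefore come through bounds in terms of shattering dimensions, culminating in the estimate
$$N_p(\mathcal F,\varepsilon)\le(C/\varepsilon^p)^{\operatorname{sfat}_{\varepsilon/32}(\mathcal F)}$$
of Shao and Tao [ST26]. They show that one particular class attains it. For other classes, its exponent can be too large by an unbounded factor.

### 1.1 Our Contributions

A *separating tree* for $\mathcal F$ is a finite rooted tree in which each internal node $v$ has two children and carries an instance $x_v$, a threshold $u_v$, and a gap $\Delta_v>0$. The two edges leaving $v$ carry the constraints
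$$f(x_v)\le u_v\qquad\text{and}\qquad f(x_v)\ge u_v+\Delta_v .$$
Each leaf $\ell$ must have a witness $f_\ell\in\mathcal F$ satisfying all constraints on its path. The tree need not be balanced. Writing $v<\ell$ for the internal nodes above $\ell$, we define the *dynamic packing number*
$$M_p(\mathcal F,\varepsilon):=\sup_{\text{trees}}\ \sum_{\ell}\ \prod_{v<\ell}\frac1{1+(\varepsilon/\Delta_v)^p}. \tag{1}$$
The sum is the *value* of the tree. The definition mentions no experts and no horizon.

**Theorem 1 (Dynamic packing–covering duality).** *For every $1\le p<\infty$ and $0<\kappa\le1/3$ there is $A=A(p,\kappa)$ such that every nonempty $\mathcal F\subseteq[0,1]^{\mathcal X}$ and every $\varepsilon>0$ satisfy*
$$\tfrac1{10}\,M_p(\mathcal F,A\varepsilon)^{1-\kappa}\le N_p(\mathcal F,\varepsilon)\le A\,M_p(\mathcal F,\varepsilon/A)^{1+\kappa}.$$

No convexity or regularity is assumed. The theorem determines the entropy of large classes up to a constant change of scale. It also gives the exact exponent when the covering number grows polynomially in $1/\varepsilon$.

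**Binary classes.** For $\mathcal H\subseteq\{0,1\}^{\mathcal X}$, every gap may be taken equal to one. Write $N=N_1$, $M=M_1$, and $|\ell|$ for the depth of a leaf. For $0<\delta<1$,
$$M(\mathcal H,\delta)=\sup_{\text{trees}}\sum_\ell(1+\delta)^{-|\ell|},\qquad\text{and we set}\quad \rho_{\mathcal H}(\delta):=\frac{\log M(\mathcal H,\delta)}{\log(1/\delta)} .$$

**Theorem 2 (A two-sided Haussler lemma for every class).** *There are universal constants $0<c\le1\le C$ such that, for every nonempty binary class $\mathcal H$ of finite Littlestone dimension and every $0<\delta\le1/16$,*
$$\left(\frac c\delta\right)^{\rho_{\mathcal H}(\delta)}\le N(\mathcal H,\delta)\le\left(\frac C\delta\right)^{\rho_{\mathcal H}(\delta)} .$$
*The upper bound is achieved by binary-valued experts.*

Lemma 5 shows that $\rho_{\mathcal H}(\delta)\le\operatorname{Ldim}(\mathcal H)$, so the binary upper bound of [ST26] follows. It also shows that the exponent can only decrease as $\delta$ decreases. One scale therefore controls all finer scales: if $N(\mathcal H,\delta_0)\le(c/\delta_0)^k$ for a single $\delta_0<\min\{c,1/16\}$, then $N(\mathcal H,\delta)\le(C/\delta)^k$ for all $\delta\le\delta_0$.

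**Corollary 3 (Dimension and degree).** *Every nonempty binary class $\mathcal H$ of finite Littlestone dimension has integers $r\ge0$ and $D\ge1$ such that $\delta^rM(\mathcal H,\delta)\to D$ as $\delta\to0$. For all sufficiently small $\delta$,*
$$c_1^{\,r}D\,\delta^{-r}\le N(\mathcal H,\delta)\le C_1^{\,r}D\,\delta^{-r},$$
*where $c_1,C_1>0$ are universal. If the targets are the points of an irreducible complex projective variety $W$, the instances are hyperplanes, and the label records incidence, then $r=\dim W$ and $D=\deg W$.*

Static growth exponents, in contrast, take every real value at least one [Ass83]. A rational normal curve of degree $D$ shows the gain over dimension bounds: its Littlestone dimension is at least $\lfloor\log_2D\rfloor$, while its covering exponent is one.

**Fat-shattering bounds.** The packing number is easy to estimate. For example, a short induction gives the following.

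**Corollary 4.** *For some $A=A(p)$, every nonempty $\mathcal F\subseteq[0,1]^{\mathcal X}$ and every $\varepsilon>0$ satisfy* $\log N_p(\mathcal F,A\varepsilon)\le A\sum_{j\ge0}\operatorname{sfat}_{2^j\varepsilon}(\mathcal F)$.

Theorem 1 does not formally contain the real-valued theorem of [ST26], whose exponent has no $\kappa$ and whose constants do not depend on $p$.

### 1.2 Historical Context and Related Work

The table separates worst-case estimates from estimates that are tight for each class. Here $d$ is the Littlestone dimension.

| Work | Setting | Upper bound | Lower bound for each class |
|---|---|---|---|
| [BPS09] | binary, exact, global | $\sum_{i\le d}\binom Ti$ | not matching |
| [ABD+21] | binary, fractional, global | $(C/\delta)^d$ | not matching |
| [BDR21] | real, fractional, on a tree | $\prod_{j\ge1}C^{\,j\operatorname{sfat}_{c2^j\varepsilon}}$ | not matching |
| [ST26] | real, integral, global | $(C/\varepsilon^p)^{\operatorname{sfat}_{\varepsilon/32}}$ | not matching |
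| Theorem 1 | real, integral, global | $A\,M_p(\varepsilon/A)^{1+\kappa}$ | $\frac1{10}M_p(A\varepsilon)^{1-\kappa}$ |
| Theorem 2 | binary, integral, global | $(C/\delta)^\rho$ | $(c/\delta)^\rho$ |

**Trees as complexity measures.** Mendelson and Vershynin [MV03] extract separating trees from static packings and count their leaves without weights. Unbalanced mistake trees, measured by average depth, characterize randomized mistake bounds [FHMM23]. Bhaskar [Bha21] introduced the thicket shatter function, the largest number of leaves at a given depth. He identified its growth exponent with a local rank of Shelah, and he credits Freitag and Mubayi with an independent proof that it is an integer. Our $r$ is this exponent. Corollary 3 shows that it governs approximate covers at unbounded horizons, with no logarithmic correction.

**Borrowed techniques.** Our horizon reduction adapts the double sampling argument of [ABD+21], which is also used in [ST26]. Section 6 takes three ideas from [ST26]: running several sampling pools, activating a target once half of the pools have isolated it, and bounding activations by double counting. Their expert count uses a gap between schedules of depth $d-1$ and depth $d$, which is not available for a general class. We replace it by quotas and debts, balanced greedily as in the cup game of Dietz and Sleator [DS87]. The removal of randomness against adaptive adversaries goes back to [BBK+94].

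## 2 Technical Overview

Both upper bounds use the packing number as a potential. If two subclasses of $V$ are separated by a gap $\Delta$ at one instance, then their packing numbers add up to at most $1+(\varepsilon/\Delta)^p$ times that of $V$. A supply of experts proportional to the packing number can therefore be divided between the two at little cost.

**Real-valued classes.** A threshold query does not create a gap, because functions may lie near the threshold. We ask queries at a geometric sequence of distances from a center, and the overlap at one distance is paid for by the separation at the previous one. Raising the potential to the power $1+\kappa$ makes the residual costs summable. This gives one random expert that follows a prescribed target with probability about $M_p^{-1-2\kappa}$, even against adaptive inputs. Independent copies then form a cover.

**Binary classes.** Each pool maintains a partition of the class and refines it on about $\rho/\delta$ rounds. Every target is predicted well in most pools. To avoid paying for the number $J$ of pools, each cell receives only a $1/J$ share of the experts it would need alone. A target that has been isolated in half of the pools withdraws one expert from another pool.

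**Lower bounds.** We walk down a separating tree and repeat each instance. The number of repetitions is geometric when the target lies in the larger subtree, and long when it lies in the smaller one. An expert that switches early toward the smaller subtree loses as much as it gains. Hence no expert can follow many leaves.

## 3 Definitions and Consequences of the Main Results

Logarithms are natural unless a base is shown. We impose no measurability assumptions. Once an adversary is fixed, every probability space in the upper bounds is finite.

### 3.1 Splits and Potentials

Set $M_p(\varnothing,\varepsilon)=0$. The packing number is monotone under inclusion and is at least one on nonempty classes. A *split* of $V$ with gap $\Delta$ is a pair
$$V_0=\{f\in V:f(x)\le u\},\qquad V_1=\{f\in V:f(x)\ge u+\Delta\}.$$
Joining trees for $V_0$ and $V_1$ under a new root gives
$$M_p(V_0,\varepsilon)+M_p(V_1,\varepsilon)\le\bigl(1+(\varepsilon/\Delta)^p\bigr)M_p(V,\varepsilon). \tag{2}$$
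If one side is empty, (2) follows from monotonicity.

Conversely, let $w\ge1$ be a function on nonempty subclasses that satisfies (2) whenever both sides are nonempty. Induction on trees gives $M_p\le w$. We call this the *potential principle*.

To *restrict* a tree to a nonempty set of leaves, delete the other branches and suppress nodes with one child. The result is again a separating tree.

The dimension $\operatorname{sfat}_\eta(V)$ is the largest depth of a complete separating tree with all gaps at least $\eta$. When it is finite, every split with gap at least $\eta$ lowers it on at least one side. For binary classes, $\operatorname{Ldim}=\operatorname{sfat}_1$.

**Lemma 5 (Basic estimates).**

1. *For nonempty $\mathcal F$, we have $\log_2M_p(\mathcal F,\varepsilon)\le p\sum_{j\ge0}\operatorname{sfat}_{2^j\varepsilon}(\mathcal F)$.*
2. *If $\mathcal H$ is binary with $d=\operatorname{Ldim}(\mathcal H)<\infty$, then $\rho_{\mathcal H}$ is nondecreasing on $(0,1)$ and at most $d$. For $\delta\le1/16$, also $d\le2\log M(\mathcal H,\delta)$.*
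3. *Let $q=1/\delta\ge16$. If $V$ is binary and $M(V,\delta)<\sqrt q$, then $|V|<2\sqrt q$ and*
$$\tfrac12|V|\le e^{-2/\sqrt q}|V|\le M(V,\delta)\le|V|.$$

*Proof.* For a monotone potential $w$ and a split, put $z_b=w(V_b)/w(V)\le1$. Then $z_0+z_1\le1+z_0z_1$.

(1) Assume the sum is finite, and take $w(V)=\prod_j2^{p\operatorname{sfat}_{2^j\varepsilon}(V)}$. At least $\log_2(\Delta/\varepsilon)$ indices $j\ge0$ satisfy $2^j\varepsilon\le\Delta$. Each contributes a factor at most $2^{-p}$ to $z_0z_1$. Hence $z_0z_1\le(\varepsilon/\Delta)^p$, and the potential principle applies.

(2) The potential $w(V)=\delta^{-\operatorname{Ldim}(V)}$ has $z_0z_1\le\delta$, so $\rho_{\mathcal H}(\delta)\le d$. For $a>1$, the convex function $z_0^a+z_1^a$ is at most $1+\delta^a$ on the polygon
$$\{0\le z_0,z_1\le1,\ z_0+z_1\le1+\delta\},$$
as one sees at its vertices. So $M(\cdot,\delta)^a$ is a potential at scale $\delta^a$, and $\rho_{\mathcal H}(\delta^a)\le\rho_{\mathcal H}(\delta)$. Finally, a complete tree of depth $d$ has value $(2/(1+\delta))^d\ge e^{d/2}$ when $\delta\le1/16$.

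(3) Any $k$ distinct binary functions are the witnesses of a tree with $k$ leaves. Its depth is at most $k-1$, so its value is at least $ke^{-\delta(k-1)}$. For $k=\lceil2\sqrt q\rceil$ this exceeds $\sqrt q$, so $|V|<2\sqrt q$. Taking $k=|V|$ gives the lower bounds. The upper bound holds because different leaves have different witnesses. ∎

*Proof of Corollary 4.* If the sum is zero, the midpoint of the range of values at each instance is a single covering expert. Otherwise, combine Theorem 1 with Lemma 5(1) and absorb the additive constant. ∎

### 3.2 Dimension and Degree

Order the shapes of finite full binary trees by restriction. Kruskal's theorem [Kru60] says that every infinite sequence of shapes has a term below a later term. There are two standard consequences. Down-closed sets of shapes have no infinite strictly decreasing chain. Every set of pairs of shapes has finitely many minimal elements in the product order.

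**Lemma 6.** *Let $\mathcal T$ be a nonempty down-closed set of shapes that omits some shape. Put $M_{\mathcal T}(\delta)=\sup_{S\in\mathcal T}\sum_{\ell\in S}(1+\delta)^{-|\ell|}$. Then $M_{\mathcal T}$ is finite, and $M_{\mathcal T}(\delta)\sim D\delta^{-r}$ as $\delta\to0$ for some integers $r\ge0$ and $D\ge1$.*

*Proof.* By well-founded induction, assume the claim for all nonempty down-closed proper subsets of $\mathcal T$. Let $\mathcal R$ be the set of pairs of shapes whose join under a new root belongs to $\mathcal T$. It is down-closed. If $(S_k,S'_k)$ are the minimal pairs outside $\mathcal R$, then
$$\mathcal R=\bigcap_k\{(S,S'):S\not\ge S_k\ \text{ or }\ S'\not\ge S_k'\}.$$
Expanding writes $\mathcal R$ as a finite union of products $\mathcal A_i\times\mathcal B_i$ of nonempty down-closed subsets of $\mathcal T$. No product equals $\mathcal T\times\mathcal T$, since $\mathcal T$ would then contain every shape.

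Let $U(\delta)$ be the maximum of $1$ and the following quantities, one for each $i$:
$$\frac{M_{\mathcal A_i}+M_{\mathcal B_i}}{1+\delta}\ \text{ if both factors are proper},\qquad \frac{M_{\mathcal B_i}}\delta\ \text{ if }\mathcal A_i=\mathcal T,\qquad \frac{M_{\mathcal A_i}}\delta\ \text{ if }\mathcal B_i=\mathcal T .$$
By induction on size, every shape in $\mathcal T$ has value at most $U$. In the last two cases, the inductive step is the bound $(U+\delta U)/(1+\delta)=U$. Thus $M_{\mathcal T}\le U<\infty$.

Conversely, $(1+\delta)M_{\mathcal T}\ge M_{\mathcal A_i}+M_{\mathcal B_i}$ for every $i$, which gives $M_{\mathcal T}\ge U$. The claimed asymptotic form is preserved by sums, finite maxima, and division by $\delta$ or by $1+\delta$. ∎

*Proof of Corollary 3.* Apply Lemma 6 to the shapes of separating trees for $\mathcal H$. It gives $r$ and $D$, and shows that $\rho_{\mathcal H}(\delta)\to r$. For $r\ge1$, Theorem 2 yields the bounds with $c_1=c^2/2$ and $C_1=2C^2$. For $r=0$, it shows that the integer $N(\mathcal H,\delta)$ tends to $D$.

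Let $\Pi(n)$ be the largest number of leaves in a separating tree of depth at most $n$. Summation by parts gives
$$M(\mathcal H,\delta)\le\sum_{n\ge0}\Pi(n)\,\delta(1+\delta)^{-n-1}. \tag{3}$$
Together with $\Pi(n)\le eM(\mathcal H,1/n)$, this identifies $r$ with the growth exponent of $\Pi$.

Now let $W$ have dimension $r'\ge1$ and degree $D'$; the case of a point is trivial. We bound $\Pi$ by the zero-pattern argument of [RBG01]. In a tree of depth at most $n$, assign to each leaf the product of those linear forms on its path that do not vanish at its witness. Raise the degree to $n$ using a linear form that vanishes at no witness. In the left-to-right order of the leaves, the matrix of values of these forms at the witnesses is triangular with nonzero diagonal.

Hence $\Pi(n)$ is at most the Hilbert function of $W$, which is $(D'+o(1))\binom n{r'}$. By (3), $M(\mathcal H,\delta)\le(D'+o(1))\delta^{-r'}$.

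For the reverse bound, take $n$ general hyperplanes. Any $r'$ of them meet $W$ in $D'$ points that lie on none of the others. Query the hyperplanes in order until $r'$ incidences have occurred, and then separate the $D'$ remaining points. Letting $n\to\infty$ gives
$$M(\mathcal H,\delta)\ge\frac{D'}{(1+\delta)^{D'}}\sum_{t\ge1}\binom{t-1}{r'-1}(1+\delta)^{-t}=\frac{D'\,\delta^{-r'}}{(1+\delta)^{D'}} .$$
Thus $(r,D)=(r',D')$. ∎

## 4 Determinization and Horizon Reduction

We use games of finite length in which an adversary picks an instance, a constructor replies with an action, and both see all earlier moves.

**Lemma 7 (Determinization; see [BBK+94, ST26]).** *If a randomized constructor wins with positive probability against each deterministic adversary, then some deterministic constructor always wins.*

*Proof.* By backward induction, one of the two players has a deterministic winning strategy. The hypothesis excludes the adversary. ∎

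Once the deterministic strategy is fixed, anything computed from the history through round $t$ is a function of $x_{1:t}$. It therefore defines a causal expert.

A *pointwise $\eta$-cover* is a family of causal experts such that, on every sequence, each target is within $\eta$ of one expert on all rounds. Covers apply to shorter sequences by padding. The next lemma lets us work at a single moderate horizon.

**Lemma 8 (Horizon reduction).** *Let $\mathcal F\subseteq[0,1]^{\mathcal X}$, $\eta\ge0$, and $0<\xi\le1$. Suppose that $\mathcal G$ is an $\ell_p$ cover of size at most $K$ at horizon $n$ and accuracy $\xi^{1/p}$. Suppose that $\mathcal E$ is a pointwise $\eta$-cover of size at most $E$ at horizon $2n$. If $n\xi^2\ge6\log(8KE)$, then*
$$N_p(\mathcal F,\,14\xi^{1/p}+4\eta)\le K .$$

*Proof.* First observe that
$$N_p^{\mathrm{dyn}}(\mathcal F,2\varepsilon,T)\le N_p^{\mathrm{dyn}}(\mathcal F,\varepsilon,T')\qquad(T\le T'). \tag{4}$$
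Indeed, feed each instance $\lfloor T'/T\rfloor$ times to an expert for horizon $T'$, output the average of its answers, and use convexity. It therefore suffices to reach accuracy $(7\xi)^{1/p}+2\eta$ at every $T\ge n$.

Put $\gamma=n/(2T)$. After $x_t$ is shown, the constructor colors round $t$ red with probability $\gamma$. For $g\in\mathcal G$, let $a_t^g$ be the prediction of $g$ on the earlier red instances followed by $x_t$. If $n$ or more earlier rounds are red, put $a_t^g=0$.

Fix a deterministic adversary. By a Chernoff bound, at most $n$ rounds are red except with probability $e^{-n/6}$. In that case, every $f$ has a $g$ with
$$\sum_{t\text{ red}}|a_t^g-f(x_t)|^p\le\xi n. \tag{5}$$
Put $v_t=(|a_t^g-f(x_t)|-2\eta)_+^p$. Let $\mathsf{Bad}$ be the event that some pair $(f,g)$ satisfies both (5) and $\sum_tv_t>7\xi T$.

For the analysis only, color each non-red round blue with probability $\gamma/(1-\gamma)$. Condition on a red pattern in $\mathsf{Bad}$ and fix a witnessing pair. The non-red rounds carry more than $6\xi T$ of $\sum_tv_t$. So $\sum_{\text{blue}}v_t$ has mean $\mu\ge3\xi n$ and variance at most $\mu$. By Chebyshev's inequality, it is at least $2\xi n$ with probability at least $1-9/\mu\ge1/2$.

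Except with probability $e^{-n/3}$, at most $2n$ rounds are colored. In that case some $\phi\in\mathcal E$, run on the colored subsequence, stays within $\eta$ of $f$. On colored rounds, $z_t=(|a_t^g-\phi_t|-\eta)_+^p\in[0,1]$ satisfies
$$v_t\le z_t\le|a_t^g-f(x_t)|^p .$$
The preceding events thus imply
$$\sum_{\text{blue}}z_t-\sum_{\text{red}}z_t\ge\xi n. \tag{6}$$

Now fix $(g,\phi)$ and condition only on a set of at most $2n$ colored rounds. The colors are independent fair coins, and $z_t$ is determined before the color of round $t$. Azuma's inequality bounds the probability of (6) by $e^{-\xi^2n/4}$. Hence
$$\Pr(\mathsf{Bad})+e^{-n/6}\le2\bigl(e^{-n/3}+KEe^{-\xi^2n/4}\bigr)+e^{-n/6}<1 .$$
With positive probability, Minkowski's inequality therefore shows that the streams $a^g$ cover every target to accuracy $(7\xi)^{1/p}+2\eta$. Lemma 7 completes the proof. ∎

## 5 Random Threshold Queries and the Real-Valued Upper Bound

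In this section, $A,A_0,A_1,\dots$ depend only on $p$ and $\kappa$, and $A$ may change from line to line. Rescale the class so that the packing scale is one. Write $M(V)=M_p(V,1)$, and assume $Z:=M(\mathcal F)<\infty$. Until Section 5.3, all values and predictions lie in $[0,R]$, where $R\ge1$.

### 5.1 Centers and Overlapping Queries

**Lemma 9 (Centers and pointwise covers).** *For each nonempty $V\subseteq\mathcal F$ and each $x$, there is $a=a(V,x)\in[0,R]$ such that each of the classes*
$$\{f\in V:f(x)\ge a+2\},\qquad\{f\in V:f(x)\le a-2\}$$
*has packing number at most $\frac23M(V)$. Moreover, $\mathcal F$ has a pointwise $2$-cover of size at most $(5TR)^{\log_{3/2}Z}$ at horizon $T$.*

*Proof.* Let $a^+$ be the supremum of the $u$ for which $\{f\in V:f(x)\ge u\}$ has packing number above $\frac23M(V)$. Let $a^-$ be the corresponding infimum for $\{f\in V:f(x)\le u\}$. Both lie in $[0,R]$. If $a^+-a^->3$, a split with gap $3$ would contradict (2). The midpoint of $a^-$ and $a^+$ is therefore a valid center.

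For the cover, start from $V=\mathcal F$ and predict centers. Whenever the target is at distance at least $2$ from the center, output the integer part of its value instead, and replace $V$ by the displayed class containing it. This happens at most $\log_{3/2}Z$ times. Each occurrence is described by a round, a sign, and an integer, which gives at most $4TR$ possibilities. Take one expert for each list of such descriptions; an expert whose class becomes empty outputs zero. ∎

Define
$$\sigma=(3/2)^{\kappa/(2p)},\qquad u_0=\frac8{\sigma-1},\qquad u_j=u_0\sigma^j .$$
Given $V$ and $x$ with center $a$, the *query* $(\omega,j)$, where $\omega\in\{-1,+1\}$, has two possible answers:
$$V^{\rm far}=\{f\in V:\omega(f(x)-a)\ge u_j-2\},\qquad V^{\rm near}=\{f\in V:\omega(f(x)-a)\le u_j+2\}.$$
Their union is $V$. For fixed $\omega$, put $\alpha_j=M(V^{\rm far})/M(V)$ and $\beta_j=M(V^{\rm near})/M(V)$. Since $u_0\ge4$, Lemma 9 gives $\alpha_j\le2/3$.

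**Lemma 10 (Total overlap).** *There is $A_1>0$ such that, for all $V,x,\omega$ and all $k\ge0$,*
$$\sum_{j=0}^ku_j^p\bigl(\alpha_j^{1+\kappa}+\beta_j^{1+\kappa}-1\bigr)\le A_1 .$$

*Proof.* The near class at level $j$ and the far class at level $j+1$ form a split with gap $(\sigma-1)u_j-4\ge(\sigma-1)u_j/2$. With $A_0=(2/(\sigma-1))^p$, inequality (2) gives
$$\beta_j+\alpha_{j+1}\le1+A_0u_j^{-p}.$$
Also $\beta_j^{1+\kappa}\le\beta_j\le1$. After shifting the index of $\alpha$, the sum is at most
$$u_0^p+\sum_{j=0}^ku_j^p\Bigl[\sigma^p\alpha_{j+1}^{1+\kappa}-\bigl(\alpha_{j+1}-A_0u_j^{-p}\bigr)_+\Bigr].$$

Since $\alpha_{j+1}^\kappa\le\sigma^{-2p}$, the first term in the bracket is at most $\sigma^{-p}\alpha_{j+1}$. Put $A_0'=A_0/(1-\sigma^{-p})$. If $\alpha_{j+1}\ge A_0'u_j^{-p}$, the bracket is nonpositive. Otherwise it is at most $\sigma^p(A_0'u_j^{-p})^{1+\kappa}$. The series $\sum_ju_j^{-p\kappa}$ converges, which proves the claim. ∎

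### 5.2 Random Experts against Adaptive Inputs

Fix a horizon $n$ and put
$$\theta=\frac{\kappa\log(2Z)}{2A_1n}.$$
The *random expert* starts from $V=\mathcal F$. On round $t$ it predicts $a_t=a(V,x_t)$. It then asks at most one query, choosing each $(\omega,j)$ with $u_j\le R$ with probability $\theta u_j^p$. These probabilities sum to at most one provided that $n\ge AR^p\log(2Z)$, which we assume. If it asks a query, it replaces $V$ by $V^{\rm far}$ or $V^{\rm near}$ with probabilities proportional to $\alpha_j^{1+\kappa}$ and $\beta_j^{1+\kappa}$.

Let $\phi$ be a deterministic causal expert. Call round $t$ *live* if a single $f\in\mathcal F$ is within $2$ of $\phi$ on rounds $1,\dots,t$. The live rounds form an initial segment.

**Lemma 11 (Tracking).** *There is $A_2$ such that, for every $\phi$ and every deterministic adversary who sees the random expert's earlier moves, the event*
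$$S=\Bigl\{\sum_{t\text{ live}}|a_t-\phi_t|^p\le A_2n\Bigr\}$$
*has probability at least $\nu:=\frac14(2Z)^{-1-2\kappa}$.*

*Proof.* Let $P$ be the law of the run. Define a law $Q$ by changing one rule: on live rounds, a query $(\omega,j)$ is answered "far" exactly when $\omega(\phi_t-a_t)\ge u_j$. Under $Q$, a function witnessing that round $t$ is live belongs to every class chosen through round $t$. These classes are nonempty, so $Q\ll P$.

On a live round with $|a_t-\phi_t|\ge u_0$, consider the largest $u_j\le|a_t-\phi_t|$. It shows that a far answer has conditional $Q$-probability at least $\theta\sigma^{-p}|a_t-\phi_t|^p$. There are at most $\log_{3/2}Z$ far answers. Therefore
$$\mathbb E_Q\sum_{t\text{ live}}|a_t-\phi_t|^p\le nu_0^p+\frac{\sigma^p\log_{3/2}Z}{\theta}\le\frac{A_2n}2$$
for a suitable $A_2$. By Markov's inequality, $Q(S)\ge1/2$.

Let $L=dQ/dP$. The ratios of packing numbers for the chosen answers telescope, and their product is at least $1/Z$. Hence
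$$L\le Z^{1+\kappa}\prod\bigl(\alpha_j^{1+\kappa}+\beta_j^{1+\kappa}\bigr),$$
where the product runs over queries asked on live rounds. By Lemma 10, the factor contributed by any one round has conditional $Q$-expectation at most $1+2\theta A_1$. Thus
$$\mathbb E_PL^2=\mathbb E_QL\le Z^{1+\kappa}e^{2\theta A_1n}\le(2Z)^{1+2\kappa}.$$
The Cauchy–Schwarz inequality $Q(S)^2\le P(S)\,\mathbb E_PL^2$ finishes the proof. ∎

**Proposition 12 (Bounded range).** $N_p(\mathcal F,A)\le AZ^{1+3\kappa}\log(2R)$.

*Proof.* Let $\mathcal E$ be the pointwise cover of Lemma 9 at horizon $2n$. Its size is at most $E=(10nR)^{\log_{3/2}Z}$. Run $K=\lceil\nu^{-1}\log(2E)\rceil$ independent copies of the random expert against an adversary who sees all of them.

Fix $\phi\in\mathcal E$. For a history of one copy, let $\psi$ be the supremum, over adversary continuations, of the probability that this copy fails the event $S$. Initially $\psi\le1-\nu$. Whatever instance comes next, the expected next value of $\psi$ is at most its current value.

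Given the instance, the copies move independently. The product of their $K$ values of $\psi$ is therefore a supermartingale. So all copies fail for $\phi$ with probability at most $(1-\nu)^K\le1/(2E)$.

Every target is within $2$ of some $\phi\in\mathcal E$, and all rounds are live for that $\phi$. A union bound and Lemma 7 give a cover of size $K$ at horizon $n$ with accuracy $A_3:=A_2^{1/p}+2$.

If $R\le A_3$, one expert proves the proposition. Otherwise, divide all values by $R$ and apply Lemma 8 with
$$\xi=(A_3/R)^p,\qquad\eta=2/R,\qquad n=\lceil A_4R^{2p+1}Z\rceil .$$
Here $n\xi^2\ge A_4RZ$, while $\log(8KE)\le A\log^2(2A_4RZ)$ with $A$ independent of $A_4$. A large $A_4$ therefore meets the hypothesis of Lemma 8 and our earlier assumption on $n$. In the original units, the accuracy is $14A_3+8$. Finally,
$$K\le AZ^{1+2\kappa}\log^2(2Z)\log(2R)\le AZ^{1+3\kappa}\log(2R). \qquad ∎$$

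### 5.3 Removing the Range

**Lemma 13 (Range reduction).** *Let $m=\lceil3Z\rceil$. The class $\mathcal F$ has a finite partition into classes $\mathcal F_i$ of uniform diameter at most $3m^3$ such that $\sum_iM(\mathcal F_i)\le eZ$.*

*Proof.* Suppose that $m$ functions were pairwise more than $m^2$ apart in uniform norm. Any two or more of them take values spread over more than $m^2$ at some instance, so they can be divided there by a gap of at least $m$. Repeating this gives a separating tree with $m$ leaves and depth less than $m$. Its value is at least $m(1+1/m)^{-m}>m/3\ge Z$, a contradiction. Hence $\mathcal F$ is a disjoint union of fewer than $m$ blocks of diameter at most $2m^2$.

Suppose a union of blocks has diameter greater than $3m^3$. At some instance, its values are spread over more than $3m^3$ and lie in fewer than $m$ intervals of length at most $2m^2$, one for each block. So a gap of length at least $m$ divides the union without cutting any block.

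Starting from $\mathcal F$, perform such splits as long as possible. There are fewer than $m$ of them. By (2), each multiplies the sum of the packing numbers by at most $1+1/m$. ∎

*Proof of the upper bound in Theorem 1.* Subtract $\inf_{f\in\mathcal F_i}f(x)$ from the functions in $\mathcal F_i$. This changes neither packing nor covering numbers, and it places the class in $[0,3m^3]$. Proposition 12 gives
$$N_p(\mathcal F,A)\le A\log(6m^3)\sum_iM(\mathcal F_i)^{1+3\kappa}\le AZ^{1+4\kappa}.$$
Replace $\kappa$ by $\kappa/4$, undo the rescaling, and clip the predictions to $[0,1]$. ∎

## 6 Partition Pools and Debt Routing

Fix a binary class $\mathcal H$ as in Theorem 2. Write
$$q=1/\delta\ge16,\qquad M(V)=M(V,\delta),\qquad\rho=\rho_{\mathcal H}(\delta),\qquad Z=M(\mathcal H)=q^\rho .$$

**The case $\rho<1/2$.** A singleton class is trivial, so let $|\mathcal H|\ge2$. By Lemma 5(3), $|\mathcal H|<2\sqrt q$. List the $|\mathcal H|-1$ instances of a tree separating all of $\mathcal H$. On this sequence, distinct targets have normalized distance greater than $1/(2\sqrt q)\ge2\delta$. Hence $N(\mathcal H,\delta)=|\mathcal H|$, and this lies between $Z$ and $e^{2/\sqrt q}Z$. Since $Z\ge3/2$, we have $2/\sqrt q=O(1/\log q)=O(\rho)$. Both bounds of Theorem 2 follow.

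**Parameters.** From now on $\rho\ge1/2$. Put $y=\rho q\ge8$ and
$$\xi=\frac\delta{28},\qquad n=\lceil y^{12}\rceil,\qquad k=\xi n,\qquad\gamma=\frac{20\rho}k=\frac{560y}n,$$
$$J=\lceil36\log^2y\rceil,\qquad s=1121y,\qquad B=(1+\delta)^s .$$
Then $\gamma<1$ and $e^{500\rho}\le B\le e^{1121\rho}$.

By [BPS09], a class of Littlestone dimension $d$ has a pointwise $0$-cover $\mathcal E$ by at most $E=(2n+1)^d$ binary experts at horizon $2n$. Lemma 5(2) and $q\le2y$ give
$$\log E\le2\rho\log q\,\log(2n+1)\le35\rho\log^2y. \tag{7}$$

We will also need
$$1+\log(eJBZ)\le8B\sqrt q/J. \tag{8}$$
To check this, put $\Lambda=\rho\log q\ge1$. Since $\log y\le3\Lambda$, we have $J\le325\Lambda^2$, and the left side of (8) is at most $420\Lambda$. Using $\log^3q\le11\sqrt q$, the product of these two bounds is at most $2\cdot10^6\rho^3\sqrt q\le B\sqrt q$.

### 6.1 Accurate Partition Pools

Write $V_x^b=\{h\in V:h(x)=b\}$. Call $x$ *balanced* for $V$ if $M(V_x^b)\ge\sqrt\delta\,M(V)$ for both labels $b$. Otherwise, fix a label that violates this inequality and call it *rare*. The other label is the *default*.

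There are $J$ pools. Each maintains a partition of $\mathcal H$ into cells, starting from a single cell. On round $t$, after $x_t$ is shown, each pool either samples the round or does not. A cell $V$ is *split*, meaning replaced by its nonempty sides $V_{x_t}^b$, if its pool samples the round or if $x_t$ is balanced for $V$.

The pool's prediction for $h\in V$ is $h(x_t)$ if $V$ is split, and the default label otherwise. Members of a cell thus share their whole prediction history. The *depth* of a cell is the number of splits that led to it.

**Lemma 14 (Accurate pools).** *There is a deterministic causal sampling rule with the following properties on every sequence of length $n$. All cells have depth at most $s$. For each $h\in\mathcal H$, more than $3J/4$ pools make fewer than $k$ errors on $h$.*

*Proof.* Let each pool sample each round independently with probability $\gamma$, and fix a deterministic adversary. Except with probability $Je^{-560y/3}<1/2$, every pool samples at most $1120y$ rounds.

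By (2), a balanced split multiplies the packing number of a cell by at most $1+\delta-\sqrt\delta\le1-\frac34\sqrt\delta$. So at most $\frac43\sqrt q\log Z\le y$ balanced splits lead to any cell. This gives the depth bound.

Fix $\phi\in\mathcal E$. While its outputs agree with some target, they determine that target's cell in each pool. Put $I_{t,j}=1$ if the following hold, and $I_{t,j}=0$ otherwise:

- the outputs $\phi_1,\dots,\phi_t$ agree with some target;
- $x_t$ is not balanced for that target's current cell in pool $j$, and $\phi_t$ is the rare label.

These indicators are known before the sampling decisions of round $t$. Let $X=\sum_{t,j}I_{t,j}$, and let $Y$ be the part of this sum coming from sampled pairs $(t,j)$. Each pair counted by $Y$ multiplies a packing number by less than $\sqrt\delta$, so $Y\le2\rho J$.

Since $e^{\gamma/2}(1-\gamma/2)\le1$, the running value of $e^{\gamma X/2}2^{-Y}$ is a supermartingale. Hence
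$$\Pr(X\ge Jk/4)\le2^{2\rho J}e^{-\gamma Jk/8}\le e^{-\rho J}.$$
By (7), the union of these events over $\mathcal E$ has probability at most $e^{-2}$.

Every target agrees with some $\phi$, and its total number of errors over all pools is at most the corresponding $X$. If $X<Jk/4$, fewer than $J/4$ pools make $k$ or more errors. Both properties therefore hold with positive probability, and Lemma 7 applies. ∎

We fix this rule. The rest of the construction is deterministic.

### 6.2 Activation and Local Counting

A cell is *small* if $M(V)<\sqrt q$, and *large* otherwise. The initial cell is large, and subsets of small cells are small. A target *activates* on the first round after whose splits it lies in a small cell in at least $J/2$ pools.

**Lemma 15 (Local count).** *On every sequence, each $S\subseteq\mathcal H$ contains at most $4BM(S)$ activated targets. Each pool has at most $BZ$ cells.*

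*Proof.* By (2), the sum of $(1+\delta)^{-\operatorname{depth}(V)}M(S\cap V)$ over the cells of a pool never increases. Hence
$$\sum_VM(S\cap V)\le BM(S).$$
Taking $S=\mathcal H$ bounds the number of cells. By Lemma 5(3), at most $2BM(S)$ members of $S$ lie in small cells of one pool. Each activated target is counted by at least $J/2$ of the $J$ pools. ∎

### 6.3 Quotas and Debts

**Proposition 16 (Routing).** *There are at most $40B^2Z$ causal experts such that, on every sequence of length $n$, each target is matched by one of them with fewer than $k$ errors.*

*Proof.* Each large cell $V$ holds a number $\operatorname{stock}(V)$ of experts, all of which have followed the prediction history of $V$. Let $\operatorname{served}(V)$ be the number of activated members of $V$ that have been processed so far. Define
$$\operatorname{quota}(V)=\frac8J\Bigl(5B(1+\delta)^{s-\operatorname{depth}(V)}M(V)-\operatorname{served}(V)\Bigr).$$
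By Lemma 15, $\operatorname{quota}(V)\ge8BM(V)/J$. By (2), the quotas of the cells produced by a split add up to at most the quota of their parent.

For a large cell, put $\operatorname{debt}(V)=\operatorname{quota}(V)-\operatorname{stock}(V)$. Each pool starts with $\lfloor\operatorname{quota}(\mathcal H)\rfloor$ experts, for a total of at most $40B^2Z$. We maintain the invariant
$$\Psi:=\sum_{V\text{ large}}e^{\operatorname{debt}(V)}\le e\cdot(\text{number of cells}), \tag{9}$$
where both sides range over all pools. It holds initially.

Whenever (9) holds, every debt is at most $\log(eJBZ)$. By (8), the quota of any large cell then exceeds every debt by at least one. In particular, every large cell holds an expert.

On round $t$, first determine the coming splits and the newly activated targets. Then perform the following two steps.

*Serving activations.* Process the newly activated targets one at a time, using the cells as they were before the splits. Call a pool *eligible* for $h$ if the cell of $h$ in it is large and the pool has made fewer than $k$ errors on $h$. Since $h$ had not activated earlier, its cell is large in more than $J/2$ pools. By Lemma 14, more than $J/4$ pools are eligible.

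Among the eligible cells of $h$, choose one of least debt and remove one expert from it. That expert predicts $h$ exactly from round $t$ onward, so it makes fewer than $k$ errors on $h$ in total.

This lowers the debt of every large cell containing $h$ by $8/J$, and then raises the debt of the chosen cell by one. The contribution of the eligible cells to $\Psi$ is multiplied by at most
$$e^{-8/J}\left(1+\frac{4(e-1)}J\right)\le1 .$$
No other term increases, so (9) is preserved.

*Splitting cells.* Process the splits one at a time. If a large cell produces no large cell, its experts retire and output zero from then on. If it produces exactly one, that cell inherits all the experts, and its debt is at most its parent's.

Suppose that $V$ produces two large cells $V_0$ and $V_1$. Give $\lfloor\operatorname{quota}(V_1)\rfloor$ experts to $V_1$ and the rest to $V_0$. There are enough experts, because
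$$\operatorname{stock}(V)\ge\operatorname{quota}(V_1)+\operatorname{quota}(V_0)-\operatorname{debt}(V)\ge\operatorname{quota}(V_1).$$
Now $\operatorname{debt}(V_0)\le\operatorname{debt}(V)$ and $\operatorname{debt}(V_1)<1$. So $\Psi$ grows by at most $e$ while the number of cells grows by one, and (9) is preserved. After all splits, each expert held by a cell outputs that cell's prediction.

Every activated target has now been covered. A target that never activates ends in a large cell in more than $J/2$ pools. One of these pools makes fewer than $k$ errors on it, and the target's cell in that pool holds an expert. ∎

*Proof of the upper bound in Theorem 2.* Apply Lemma 8 with $p=1$, $\eta=0$, and $K=40B^2Z$. Its hypothesis holds because
$$n\xi^2\ge y^{12}/(56y)^2\ge y^6,$$
while (7) and $\rho\le y/16$ give $\log(8KE)\le21y^2$. Since $\rho\ge1/2$, we obtain
$$N(\mathcal H,\delta/2)\le40B^2Z\le(C/\delta)^\rho .$$
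Rounding predictions at $1/2$ gives binary experts and at most doubles the error. ∎

## 7 Matching Lower Bounds

### 7.1 Random Repetition along a Separating Tree

Fix a separating tree. At each internal node, call a child with the larger number of leaves *heavy* and the other *light*, breaking ties arbitrarily. Give each internal node $v$ positive integers $b_v$ and $L_v$, and declare it either *fixed* or *random*.

For a leaf $\ell$, generate a sequence by walking from the root to $\ell$. At node $v$, present $x_v$ for several blocks of $b_v$ rounds each. If $v$ is random and $\ell$ lies below its heavy child, the number of blocks is $\min\{L_v,G_v\}$, where the $G_v$ are independent and $\Pr(G_v\ge i)=2^{1-i}$ for $i\ge1$. In all other cases, the number of blocks is $L_v$.

For $0<\theta\le1/2$, let $k_\ell$ count the random nodes at which the path to $\ell$ takes the light child, and put
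$$w_\ell=(1-\theta)^{k_\ell}\prod_{v<\ell}(1+\theta^{L_v})^{-1}.$$

**Lemma 17 (Random repetition).** *Suppose that $b_v(\Delta_v/2)^p\ge\beta>0$ at every node, and that the sequence for every leaf has expected length at most $T/2$. Then*
$$N_p^{\mathrm{dyn}}(\mathcal F,\varepsilon,T)\ge\tfrac12\,\theta^{\varepsilon^pT/\beta}\sum_\ell w_\ell .$$

*Proof.* Extend experts by zero beyond time $T$. On a block at node $v$, an expert *votes* for the upper child if its average prediction exceeds $u_v+\Delta_v/2$, and for the lower child otherwise. Let $Y$ count its votes for the wrong child. We claim that every causal expert satisfies
$$\sum_\ell w_\ell\,\mathbb E_\ell\,\theta^Y\le1, \tag{10}$$
where $\mathbb E_\ell$ refers to the sequence generated for $\ell$.

We argue by induction on the tree; a single leaf is trivial. Given the child taken at the root and the number of root blocks, the expert continues as a causal expert for that subtree. So it suffices to bound the contribution of the root.

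Write $L$ for the parameter of the root. The expert's votes on $L$ root blocks form a fixed string, say with $j$ votes for the heavy child. At a fixed root, the required inequality is $\theta^{L-j}+\theta^j\le1+\theta^L$, which holds.

At a random root, let $Y'$ count the light votes among the first $\min\{L,G\}$ blocks. We need
$$\mathbb E\,\theta^{Y'}+(1-\theta)\theta^j\le1+\theta^L .$$
If there is no light vote, then $j=L$ and this is clear. If the first light vote is in position $i$, then $j\ge i-1$, and the left side is at most
$$1-(1-\theta)2^{1-i}+(1-\theta)\theta^{i-1}\le1 .$$
This proves (10).

Now take a cover $\mathcal G$. With probability at least $1/2$, the sequence for $\ell$ has length at most $T$. In that case, after padding, some expert has total $p$th-power error at most $\varepsilon^pT$ against $f_\ell$. By convexity, each wrong vote costs at least $\beta$, so this expert has $Y\le\varepsilon^pT/\beta$. Summing (10) over $\mathcal G$ proves the lemma. ∎

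### 7.2 Real-Valued Classes

*Proof of the lower bound in Theorem 1.* Choose $\theta\le1/2$ and then $A\ge2$, both depending only on $\kappa$, such that
$$2\theta+\frac{18\log(1/\theta)}A\le\kappa\log2 .$$
Put $\lambda=A\varepsilon$ and $N=N_p(\mathcal F,\varepsilon)$. Take any separating tree, and let $c_v=(\lambda/\Delta_v)^p$.

If $c_v\ge1$, replacing the subtree at $v$ by the better of its two child subtrees does not lower the value. We may thus assume that $c_v<1$ at every node. If only a leaf remains, the value is one and there is nothing to prove. Otherwise $\lambda<1$.

For an integer $s\ge1$, let $m_s$ count the leaves with $\sum_{v<\ell}c_v\le s$. Suppose $m_s\ge1$, restrict the tree to these leaves, and put $S=s+\log_2m_s$. Make every node random, with
$$b_v=\lceil\Delta_v^{-p}\rceil\le\frac{2c_v}{\lambda^p},\qquad L_v=\lceil\log_2(1/c_v)\rceil+1 .$$
Then $\theta^{L_v}\le\theta c_v$ and $c_vL_v\le2$.

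A path has at most $\log_2m_s$ light turns, and a heavy turn uses at most two blocks in expectation. Hence $w_\ell\ge e^{-2\theta S}$, and the expected length is at most $4S/\lambda^p$.

Apply Lemma 17 with $\beta=2^{-p}$ and $T=\lceil8S/\lambda^p\rceil\le9S/\lambda^p$. Since $\varepsilon^pT/\beta\le18S/A$, it gives
$$2N\ge m_s2^{-\kappa S}=m_s^{1-\kappa}2^{-\kappa s}.$$
As $\kappa\le1/3$, it follows that $m_s\le(2N)^{1/(1-\kappa)}2^{s/2}$.

Finally, $(1+c)^{-1}\le2^{-c}$ for $0\le c\le1$. So the value of the tree is at most
$$\sum_{s\ge1}m_s2^{1-s}\le5\,(2N)^{1/(1-\kappa)}.$$
Taking the supremum over trees gives $M_p(\mathcal F,A\varepsilon)^{1-\kappa}\le10N$. Enlarging $A$ preserves both inequalities of the theorem, so one constant serves for both. ∎

### 7.3 Binary Classes

*Proof of the lower bound in Theorem 2.* Keep $q$, $\rho$, and $Z$ from Section 6. The case $\rho<1/2$ was settled there, so assume $\rho\ge1/2$.

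Take a tree of value at least $3Z/4$. Lemma 5(2) gives $M(\mathcal H,\delta/2)\le2^\rho Z$. Since $(1+\delta/2)/(1+\delta)\le e^{-\delta/3}$, the leaves deeper than $12\rho q$ contribute at most
$$2^\rho Z\,e^{-4\rho}\le Z/4 .$$
Hence at least $Z/2$ leaves have depth at most $12\rho q$. Restrict the tree to $\lceil Z/2\rceil\le Z$ of them.

Declare a node random if its light child has less than a $\sqrt\delta$ fraction of its leaves, and fixed otherwise. A light turn at a random node multiplies the number of leaves by less than $\sqrt\delta$, so $k_\ell\le2\rho$. Either turn at a fixed node multiplies it by at most $1-\sqrt\delta$, so a path has at most $\rho\sqrt q\log q$ fixed nodes.

Take $\theta=\beta=1/2$, $b_v=1$, and $L_v=L=\lceil\log_2q\rceil$. Then
$$w_\ell\ge4^{-\rho}(1+\delta)^{-12\rho q}\ge e^{-14\rho},$$
and the expected length for every leaf is at most
$$24\rho q+L\bigl(2\rho+\rho\sqrt q\log q\bigr)=O(\rho q).$$
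Lemma 17 with $T=O(\rho q)$ gives
$$N(\mathcal H,\delta)\ge\tfrac14\,2^{-2\delta T}e^{-14\rho}Z\ge(c/\delta)^\rho ,$$
where the factor $1/4$ is absorbed using $\rho\ge1/2$. ∎

**Remark 18 (Weaker notions of cover).** At the end of each block in Section 7.1, the walk has at most two continuations. All the generated sequences are therefore paths of a single binary instance tree. The proof of (10) applies to any prediction tree on it, and (10) can be integrated against a probability measure. Both lower bounds thus hold for the tree-dependent covers of [RST15] and the fractional covers of [BDR21], with the supremum taken over all instance trees. Theorems 1 and 2 describe those quantities as well.

## AI Disclosure

This paper was written by an AI system. Its proofs have not been independently refereed.
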